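# APPROXIMATION SCHEMES FOR HIERARCHICAL OVERLAPPING CLUSTERING WITH FEW CLUSTERS

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the fitting of a dissimilarity measure on $n$ objects by a pyramid with at most $i$ non-singleton clusters. The error is the sum of the $p$-th powers of the deviations, where $p$ is a fixed positive integer. For arbitrary rational data, a randomized algorithm comes within a factor $1+\varepsilon$ of the optimum in time $2^{O(i\,\varepsilon^{-2p-2}\log^2(2i/\varepsilon))}$ times a polynomial in the input length. For fixed $i$ there is also a deterministic polynomial-time approximation scheme. Hierarchies, $k$-ultrametrics (with $k$ fixed) and additive clusterings with a fixed number of clusters admit such schemes as well.

## I. INTRODUCTION

Hierarchical overlapping clustering represents a dissimilarity measure by a system of clusters, each with a height. The dissimilarity of two objects is approximated by the height of the lowest cluster containing both. Two classical models are the pyramids of Diday [8] and the $k$-ultrametrics of Jardine and Sibson [12].

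Křivánek [15] showed that fitting a pyramid under total absolute error is NP-complete. He closed by asking about the problems $\pi^i$ in which the number of clusters is prescribed. These are the relevant problems when the clustering is meant as a short description of the data. He singled out the first nontrivial case, that of editing a graph into one clique together with isolated vertices.

That case is now known to be NP-complete. Kováč, Selečéniová and Steinová [14] proved this, gave an approximation ratio of about 3.52, and obtained an approximation scheme for bipartite graphs. Hüffner, Komusiewicz and Nichterlein [11] lowered the ratio to 3. They also proved NP-completeness for two overlapping cliques. It remains to decide how closely the problems $\pi^i$ can be approximated.

In this paper we show that every $\pi^i$ can be approximated within any factor $1+\varepsilon$ in polynomial time. This holds for absolute error and for least squares, among other criteria. The data must be complete, but nothing is assumed about their range or about the sizes of the clusters. For fixed $\varepsilon$, the randomized algorithm remains polynomial up to $O(\log n/(\log\log n)^2)$ clusters. We derive the result from a theorem on block models with linear constraints.

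The closest earlier schemes concern clusters that do not overlap. Giotis and Guruswami [10] treat correlation clustering with a fixed number of clusters. Karpinski and Schudy [13] also treat hierarchies with a fixed number of clusters and bounded integer data. The schemes for binary low-rank approximation [3, 9] allow overlaps, but they label rows and columns separately. Without a bound on the number of clusters, constant ratios are known for hierarchies under total absolute error [6] and for Robinson dissimilarities under maximum error [5].

Our method combines sampling with linear programming, following Arora, Karger and Karpinski [1]. Their method gives an additive error. The main new step is a linear program whose error is proportional to the optimum itself (Lemmas 1 and 2). To reach small clusters we adapt the peeling idea of Kumar, Sabharwal and Sen [16].

## II. BACKGROUND

Throughout, $X$ is a set of $n\ge2$ objects and $d$ is a dissimilarity measure on $X$. Thus $d$ is rational, symmetric, zero on the diagonal and positive elsewhere. We write $d_{\min}$ for its least positive value, $N$ for the input length, $[q]=\{1,\dots,q\}$ and $t_+=\max(t,0)$. The integer $p\ge1$ is fixed, and constants in $O(\cdot)$ may depend on it.

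A *cluster system* $(P,h)$ consists of a family $P$ of subsets of $X$, called clusters, and positive heights $h(C)$, $C\in P$. Every cluster has at least two elements, $X\in P$, and $h$ is strictly increasing with respect to inclusion. The system induces
$$r_P(x,y)=\min\{h(C): C\in P,\ x,y\in C\}\quad(x\ne y),\qquad r_P(x,x)=0 .$$

The system is a *pyramid* if all clusters are intervals of one linear order of $X$. It is a *hierarchy* if any two clusters are nested or disjoint. Every hierarchy is a pyramid.

A dissimilarity measure $r$ is a *$k$-ultrametric* if, for all $x,y\in X$ and all $S\subseteq X$ with $|S|=k$,
$$r(x,y)\le\max\{r(v,w): v\in S\cup\{x,y\},\ w\in S\}.\tag{1}$$

**Problem $\pi^i$.**
*Instance:* A dissimilarity measure $d$ on $X$.
*Task:* Find a pyramid with $|P|\le i$ that minimizes $\sum_{x\ne y}|d(x,y)-r_P(x,y)|^p$.

Sums over $x\ne y$ run over ordered pairs.

**Remark.** We count $X$ as a cluster and use $i$ as an upper bound. In [15] a pyramid is only required to induce a Robinson dissimilarity. This gives the same functions $r_P$, because replacing each cluster by its interval hull in a compatible order leaves $r_P$ unchanged. Integer heights are discussed after Theorem 2.

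A *block model* consists of:

(i) a set $[q]$ of *types*, $q\ge2$, some of which are declared *single*;

(ii) a nonempty polyhedron $\mathcal P$ of symmetric $q\times q$ matrices, given by rational linear inequalities, possibly with auxiliary variables.

We write $m$ for the dimension of $\mathcal P$. A *labelling* is a map $f:X\to[q]$ that uses each single type at most once. We assume that a labelling exists. The *classes* of $f$ are $X_a=f^{-1}(a)$, and $n_a=|X_a|$. Put
$$\operatorname{err}(f,M)=\sum_{x\ne y}|d(x,y)-M(f(x),f(y))|^p .$$

**Problem $\beta$.**
*Instance:* A dissimilarity measure $d$ on $X$ and a block model.
*Task:* Find a labelling $f$ and a matrix $M\in\mathcal P$ that minimize $\operatorname{err}(f,M)$.

For each $f$ the minimum over $M$ is attained, since linear images of polyhedra are closed. We denote the overall minimum by $\operatorname{opt}$.

We use a parameter $\theta\le2^{-2p-1}$, which is a power of $1/2$, and the derived quantities
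$$\gamma=2^{2p+1}\theta,\qquad K=2^{p+1}\theta^{-p},\qquad s=4K^2\theta^{-2}\lceil\log_2 3q\rceil,$$
$$\Gamma=(6pq/\theta)^p,\qquad \Lambda=2\cdot20^p\,\Gamma,\qquad \alpha=\frac1{2(q+1)\Lambda}.$$
A class is *large* if $n_a>s$ and *small* if $1\le n_a\le s$.

## III. RESULTS

We first fix the matrix $M$. Suppose that each object $x$ has a nonempty list $T_x$ of types, and that every choice from the lists is a labelling.

A *fractional labelling* is an array $z_{xa}\ge0$, $a\in T_x$, with $\sum_a z_{xa}=1$ for each $x$. Ordinary labellings are identified with $0$–$1$ arrays. Write $\langle z,G\rangle=\sum_x\sum_{a\in T_x}z_{xa}G_x(a)$, and put
$$L^z_x(a)=\sum_{y\ne x}\sum_{c\in T_y}z_{yc}\,|d(x,y)-M(a,c)|^p,\qquad \Phi(z)=\langle z,L^z\rangle .$$
Then $\Phi(f)=\operatorname{err}(f,M)$ for every labelling $f$ from the lists.

A *guide* is a nonnegative rational array $G_x(a)$, to be thought of as an estimate of $L^f$. We measure its disagreement with $z$ by
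$$\operatorname{dev}(z)=\sum_x\ \min_{u\in\mathbb R}\ \max_{a\in T_x}\Big(|L^z_x(a)-G_x(a)-u|-\gamma G_x(a)\Big)_+ .$$
Thus a shift common to all types of one object is not penalized, and neither is a relative error $\gamma$.

**Lemma 1.** *Given $M$, the lists and a guide, one can find in polynomial time a labelling $g$ such that every labelling $f$ from the lists satisfies*
$$\Phi(g)\le\Phi(f)+6\operatorname{dev}(f)+4\gamma\langle f,G\rangle .$$

*Proof.* Let $z$ minimize $\langle z,G\rangle+\operatorname{dev}(z)$ over all fractional labellings. Since $L^z$ is linear in $z$, this is a linear program. Put $w=z-f$. Optimality gives
$$\langle w,G\rangle+\operatorname{dev}(z)\le\operatorname{dev}(f).\tag{2}$$

For each $x$ we have $\sum_a w_{xa}=0$ and $|w_{xa}|\le z_{xa}+f_{xa}$. Subtracting the optimal shift in each row therefore yields, for $z'=z$ and for $z'=f$,
$$\langle w,L^{z'}-G\rangle\le\gamma\langle z+f,G\rangle+2\operatorname{dev}(z').$$
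By symmetry $\langle z,L^f\rangle=\langle f,L^z\rangle$. Hence
$$\begin{aligned}\Phi(z)-\Phi(f)&=\langle w,L^z+L^f\rangle\\&\le2\langle w,G\rangle+2\operatorname{dev}(z)+2\operatorname{dev}(f)+2\gamma\langle z+f,G\rangle .\end{aligned}$$
By (2), the first three terms total at most $4\operatorname{dev}(f)$. Again by (2), $\langle z+f,G\rangle\le2\langle f,G\rangle+\operatorname{dev}(f)$. As $\gamma\le1$, the required bound holds for $z$.

Finally, $\Phi$ is affine in each row of $z$ separately. We may therefore make the rows integral one at a time without increasing $\Phi$. ∎

A good guide can be built from a sample whose size does not depend on $n$.

**Lemma 2.** *Let $f$ be any labelling and $M$ any rational symmetric matrix. Suppose that we are given $M$, the small classes of $f$ with their types, and, for each large class $X_c$,*

* *an integer $\nu_c$ with $n_c\le\nu_c\le(1+\theta)n_c$;*
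* *uniformly random elements $y_{c1},\dots,y_{cs}$ of $X_c$, all drawn independently.*

*Then one can find in polynomial time a labelling $g$ such that, with probability at least $1/2$,*
$$\operatorname{err}(g,M)\le(1+40\gamma)\operatorname{err}(f,M).$$

*Proof.* For a function $F$ on $X$ define
$$A(F)=\sum_{c\text{ small}}\ \sum_{y\in X_c}F(y)+\sum_{c\text{ large}}\frac{n_c}{s}\sum_{j=1}^sF(y_{cj}).$$
Then $\mathbb E\,A(F)=\sum_yF(y)$. Define $A^*(F)$ in the same way with $\nu_c$ in place of $n_c$.

Call an object *frozen* if it belongs to a small class or has been sampled. A frozen object $x$ receives the list $\{f(x)\}$ and the guide value $0$. Every other object $x$ receives the list of all types with large classes, none of which is single, and the guide
$$G_x(b)=A^*\big(y\mapsto|d(x,y)-M(b,f(y))|^p\big).$$
All of this is computable from the given data. Put $Q=\operatorname{err}(f,M)$. We shall prove
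$$\mathbb E\langle f,G\rangle\le2Q,\qquad \mathbb E\operatorname{dev}(f)\le2\gamma Q.\tag{3}$$
By (3), the nonnegative quantity $6\operatorname{dev}(f)+4\gamma\langle f,G\rangle$ has expectation at most $20\gamma Q$. Lemma 1 and Markov's inequality then give the assertion.

*a) Notation.* Fix $x$ in a large class $X_a$. Put $\xi_x=0$ and $\xi_y=d(x,y)-M(a,f(y))$ for $y\ne x$. Let
$$\eta=\sum_y|\xi_y|^p=L^f_x(a),\qquad \hat\eta=A(|\xi|^p).$$
Then $\mathbb E\hat\eta=\eta$, and $G_x(a)\le2\hat\eta$ whether or not $x$ is frozen. Summing over $x$ gives the first part of (3).

Now fix a type $b$ with a large class, and put
$$\delta_y=M(b,f(y))-M(a,f(y)),\qquad D=\sum_y|\delta_y|^p,$$
$$Y_y=|\xi_y-\delta_y|^p-|\xi_y|^p,\qquad \psi_y=Y_y-|\delta_y|^p .$$
Since $\delta$ is constant on each class, $A(|\delta|^p)=D$.

Let $\mu_y\le\mu'_y$ be the numbers $|\xi_y|$ and $|\delta_y|$ in increasing order. The binomial theorem gives $|\psi_y|\le2^p\mu_y(\mu'_y)^{p-1}$. Split $\psi=\psi'+\psi''$, where $\psi''_y=\psi_y$ if $\mu_y>\theta\mu'_y$ and $\psi''_y=0$ otherwise. Then
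$$|\psi'_y|\le2^p\theta\,(|\xi_y|^p+|\delta_y|^p),\qquad |\psi''_y|\le\tfrac K2\min(|\xi_y|^p,|\delta_y|^p).\tag{4}$$

*b) A tail estimate.* Put $Z=A(\psi'')-\sum_y\psi''_y$ and $R_b=(|Z|-\theta D)_+$. We claim that
$$\mathbb E R_b\le2\theta\eta/q.\tag{5}$$
If $D=0$ then $Z=0$, so assume $D>0$.

The variable $Z$ is a sum of independent centred terms, one for each draw. By (4), each term has absolute value at most $KD/s$. The variance $V$ of $Z$ satisfies
$$V\le\sum_{c\text{ large}}\frac{n_c}s\sum_{y\in X_c}(\psi''_y)^2\le\frac{K^2D\min(\eta,D)}s .$$
Here we used (4) and the inequality $n_c|\delta_y|^p\le D$ for $y\in X_c$.

Set $\lambda=\theta s/(2K^2D)$ and $\tau=\lambda\theta D$. Then
$$\lambda KD/s\le1,\qquad \tau\ge2\ln3q,\qquad \lambda^2V\le\tau/2,\qquad \lambda V\le\theta\eta/2 .$$
From $e^t\le1+t+t^2$ for $|t|\le1$ we obtain $\mathbb E\,e^{\pm\lambda Z}\le e^{\lambda^2V}$. Consequently
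$$\mathbb E\cosh\lambda Z-1\le\lambda^2Ve^{\tau/2}.$$
For $t\ge\tau\ge1$ we have $t-\tau\le e^{t-\tau}\le8e^{-\tau}(\cosh t-1)$. Taking $t=\lambda|Z|$ gives
$$\mathbb ER_b\le8\lambda Ve^{-\tau/2}\le\frac{4\theta\eta}{3q},$$
which proves (5).

*c) The contribution of $x$.* Suppose that $x$ is not frozen, and take the shift $u=L^f_x(a)-G_x(a)$. Then
$$L^f_x(b)-G_x(b)-u=\sum_yY_y-Y_x-A^*(Y).$$
We have three estimates:
$$0\le Y_x=|\delta_x|^p\le D/n_a\le\theta D,$$
$$|A^*(Y)-A(Y)|\le\theta A(|Y|)\le2^{p-1}\theta(\hat\eta+D),$$
$$\Big|A(Y)-\sum_yY_y\Big|=\Big|A(\psi)-\sum_y\psi_y\Big|\le2^p\theta(\hat\eta+\eta+2D)+\theta D+R_b .$$
Together they give
$$|L^f_x(b)-G_x(b)-u|\le2^{p+2}\theta D+2^{p+1}\theta\hat\eta+2^p\theta\eta+R_b .$$

On the other hand, $G_x(b)\ge A(|\xi-\delta|^p)\ge2^{1-p}D-\hat\eta$. Hence $\gamma G_x(b)\ge2^{p+2}\theta D-\gamma\hat\eta$, and the terms in $D$ cancel. The contribution of $x$ to $\operatorname{dev}(f)$ is therefore at most
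$$(\gamma+2^{p+1}\theta)\hat\eta+2^p\theta\eta+\sum_bR_b .$$
This bound also holds when $x$ is frozen, because the contribution is then zero. By (5), its expectation is at most
$$\big(\gamma+(2^{p+1}+2^p+2)\theta\big)\eta\le2\gamma\eta .$$
Summing over $x$ proves the second part of (3). ∎

It remains to find the samples and the matrix. A class may be a vanishing fraction of $X$, so uniform sampling from $X$ does not suffice.

We fix a *reference solution* $(f,M)$, with $M\in\mathcal P$, that minimizes
$$(1+\theta/q)^{|f(X)|}\operatorname{err}(f,M).$$
Among the minimizers we take one that uses the fewest types. From now on
$$Q=\operatorname{err}(f,M)\le(1+2\theta)\operatorname{opt}.\tag{6}$$

Put $\eta_x=L^f_x(f(x))$, so that $\sum_x\eta_x=Q$. Call $v\in X_a$ *typical* if $\eta_v\le2Q/n_a$. At least half of each class is typical. Say that $a$ *dominates* $b$ if $n_a\ge\Lambda n_b>0$. Finally put
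$$\Delta(x,v)=\Big(\sum_{y\notin\{x,v\}}|d(x,y)-d(v,y)|^p\Big)^{1/p}.$$

**Lemma 3.** *Let $X_b\ne\emptyset$, and let a typical $v_a\in X_a$ be given for every $a$ that dominates $b$. Sort $X$ by decreasing $\min_a\Delta(x,v_a)$, or arbitrarily if no type dominates $b$. Then $X_b$ lies among the first $(q+1)\Lambda n_b$ objects.*

*Proof.* If no type dominates $b$, then $n\le q\Lambda n_b$ and there is nothing to prove. Otherwise, for each dominating $a$, define $\rho_a\ge0$ by
$$\rho_a^p=\sum_{y\ne x}|M(a,f(y))-M(b,f(y))|^p\qquad(x\in X_b).$$
This does not depend on the choice of $x\in X_b$. Let $\rho=\min_a\rho_a$.

A dominating type $a$ is not single, so we may relabel all of $X_b$ by $a$. Consider the sum of the $p$-th powers of the resulting changes in the fitted values. Pairs with exactly one member in $X_b$ contribute at most $2n_b\rho_a^p$. Pairs inside $X_b$ contribute at most
$$2^{p-1}n_b\Big((n_b-1)|M(a,b)-M(b,b)|^p+n_a|M(a,a)-M(b,a)|^p\Big)\le2^{p-1}n_b\rho_a^p .$$
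The total is at most $3^pn_b\rho_a^p$.

The new labelling uses fewer types, so its error exceeds $(1+\theta/q)Q$. By Minkowski's inequality,
$$3n_b^{1/p}\rho_a>\big((1+\theta/q)^{1/p}-1\big)Q^{1/p}\ge\frac{\theta}{2pq}\,Q^{1/p}.$$
This holds for every dominating $a$. It follows that $\rho>0$ and
$$Q<\Gamma n_b\rho^p,\qquad \eta_{v_a}\le(\rho/20)^p .\tag{7}$$

Let $x\in X_b$. Relabelling $x$ alone by $a$ introduces no new type, so it cannot decrease the error. Thus $L^f_x(a)\ge L^f_x(b)$. The triangle inequality then gives $L^f_x(a)^{1/p}\ge\rho_a/2$. On the other hand,
$$L^f_x(a)^{1/p}\le\Delta(x,v_a)+\eta_{v_a}^{1/p}+|d(x,v_a)-M(a,a)| .$$
Comparing both numbers in the last term with $M(a,b)$, we see that this term is at most $\eta_{v_a}^{1/p}+\rho_a/n_a^{1/p}\le\rho_a/10$. Hence $\Delta(x,v_a)\ge7\rho/20$ for every dominating $a$.

Now let $x$ belong to a dominating class $X_a$, and suppose that $\eta_x\le(\rho/4)^p$. Then
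$$\Delta(x,v_a)\le\eta_x^{1/p}+\eta_{v_a}^{1/p}\le6\rho/20,$$
so $x$ comes after all of $X_b$ in the sorted order.

By (7), at most $4^p\Gamma n_b\le\Lambda n_b$ objects have $\eta_x>(\rho/4)^p$. The classes that do not dominate $b$ contain at most $q\Lambda n_b$ objects altogether. The lemma follows. ∎

A *pool* for a nonempty class $X_b$ is a set that contains $X_b$ and has at most $n_b/\alpha$ elements. A uniform draw from a pool falls in $X_b$ with probability at least $\alpha$. Conditioned on that event, it is uniform on $X_b$. Below, to *guess* a value means to choose it uniformly from the stated possibilities.

**Lemma 4.** *Given pools for all nonempty classes, a randomized polynomial-time procedure finds $M'\in\mathcal P$ with*
$$\operatorname{err}(f,M')\le(1+\theta)^pQ,$$
*with probability at least $(q\theta^{-1}\log2n)^{-O(m)}N^{-O(1)}$.*

*Proof.* For $a\le c$, let $n_B$ be the number of ordered pairs $x\ne y$ whose types form the unordered pair $B=(a,c)$. Call $B$ a *block* if $n_B>0$.

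On the linear space parallel to the affine hull of $\mathcal P$, consider the forms $\ell_B(U)=n_B^{1/p}U(B)$. They span a space of some dimension $t\le m\le q^2$. Choose among them a basis $\ell_{B_1},\dots,\ell_{B_t}$ of maximum absolute determinant (a barycentric spanner [2]). By Cramer's rule, each $\ell_B$ is a combination of this basis with coefficients in $[-1,1]$.

Suppose that $M'\in\mathcal P$ satisfies
$$|M'(B_j)-M(B_j)|\le\theta q^{-4}(Q/n_{B_j})^{1/p}\qquad(j=1,\dots,t).\tag{8}$$
Then $\sum_B|\ell_B(M'-M)|\le\theta Q^{1/p}$, and Minkowski's inequality gives the required bound. So it suffices to achieve (8).

For the fixed labelling $f$, the least maximum deviation over $\mathcal P$ is the value of a linear program of size $N^{O(1)}$. This value is zero or lies between $2^{-N^{O(1)}}$ and $2^{N^{O(1)}}$. Since $M$ is optimal for $f$, the number $Q^{1/p}$ is within a factor $n^2$ of it. We can therefore guess, among $N^{O(1)}$ possibilities, a number $\sigma$ that is zero or a power of two and satisfies $\sigma\le Q^{1/p}\le2\sigma$.

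Guess also $t$, the blocks $B_j$, and powers of two $\omega_j$ with $n_{B_j}^{1/p}\le\omega_j<2n_{B_j}^{1/p}$. If these guesses are right, then $\sigma_j=\sigma/\omega_j$ satisfies
$$\sigma_j\le(Q/n_{B_j})^{1/p}\le4\sigma_j .$$

For $B_j=(a,c)$, draw $x$ and $y$ from the pools of $X_a$ and $X_c$. With probability at least $\alpha^2/2$ they are distinct and lie in these classes. Given that, Markov's inequality shows that with probability at least $1/2$,
$$|d(x,y)-M(B_j)|\le8\sigma_j .$$
Divide the interval of radius $8\sigma_j$ about $d(x,y)$ into $16q^4/\theta$ equal closed parts, and guess one that contains $M(B_j)$.

By linear programming, find $M'\in\mathcal P$ whose entries $M'(B_j)$ lie in the guessed parts. If all choices succeed, this program is feasible, since $M$ is a solution, and every solution satisfies (8). As $1/\alpha=(q/\theta)^{O(1)}$, multiplying the probabilities gives the stated bound. ∎

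**Theorem 1.** *Let $0<\varepsilon\le1$. A randomized algorithm finds, with probability at least $2/3$, a solution of $\beta$ with error at most $(1+\varepsilon)\operatorname{opt}$ in time*
$$2^{O\left((m+q\,\varepsilon^{-2p-2}\log q)\,\log(q/\varepsilon)\right)}\,N^{O(1)} .$$
*For fixed $q$ and $\varepsilon$, such a solution can be found deterministically in polynomial time.*

*Proof.* Choose $\theta$ of order $\varepsilon$ such that
$$(1+40\gamma)(1+\theta)^p(1+2\theta)\le1+\varepsilon .$$
One trial of the algorithm has five steps.

1) Guess which classes of the reference solution are empty, small and large. Guess their order by size and, for each nonempty class, how many classes dominate it. For each small class guess $\nu_b=n_b$. For each large class guess a number $\nu_b$ of the form $\lfloor(1+\theta)^j\rfloor$ with $n_b\le\nu_b\le(1+\theta)n_b$.

2) Process the nonempty classes from largest to smallest. For the class $X_b$, sort $X$ as in Lemma 3 and take the first $\min(n,(q+1)\Lambda\nu_b)$ objects as its pool. Draw $v_b$ from this pool.

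3) Compute $M'$ by Lemma 4.

4) Make $s$ fresh draws from the pool of each large class, and $n_b$ fresh draws from the pool of each small class $X_b$.

5) Apply the algorithm of Lemma 2 to $M'$ and these draws.

A trial is discarded if it becomes inconsistent or does not yield a labelling.

Step 1 succeeds with probability at least $(qs\log2n)^{-O(q)}$. Given this, Lemma 3 and induction show that with probability at least $(\alpha/2)^q$ all sets in step 2 are pools and each $v_b$ is a typical member of $X_b$. Step 3 then succeeds with the probability stated in Lemma 4.

With probability at least $(\alpha/s)^{qs}$, the draws in step 4 list each small class completely and fall in the intended large classes. Conditioned on this event, the draws from the large classes are uniform and independent, also of $M'$. By Lemmas 2 and 4 and by (6), step 5 then yields error at most $(1+\varepsilon)\operatorname{opt}$ with probability at least $1/2$.

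For $t\ge1$ we have $(\ln2n)^t\le2n\,t^t$. A trial therefore succeeds with probability at least
$$2^{-O((m+qs)\log(q/\theta))}N^{-O(1)} .$$
Repeat the trial twice the reciprocal of this bound many times, and keep the best result. Since $s=O(\varepsilon^{-2p-2}\log q)$, the running time is as stated.

For fixed $q$ and $\varepsilon$, a trial makes a bounded number of random choices, each among polynomially many possibilities. Enumerating them gives the deterministic algorithm. ∎

We now return to pyramids.

**Theorem 2.** *Let $0<\varepsilon\le1$. A randomized algorithm approximates $\pi^i$ within a factor $1+\varepsilon$, with probability at least $2/3$, in time*
$$2^{O(i\,\varepsilon^{-2p-2}\log^2(2i/\varepsilon))}\,N^{O(1)} .$$
*For every fixed $i$, the problem $\pi^i$ has a deterministic polynomial-time approximation scheme. Both statements also hold for hierarchies with at most $i$ clusters.*

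*Proof.* Put $q=2i$ and declare no type single. A *pattern* is a sequence $I_1,\dots,I_j$ of intervals of $[q]$, with $j\le i$ and $I_j=[q]$. There are $2^{O(i\log 2i)}$ patterns.

For a given pattern, let $t(a,b)$ be the least index $t$ with $a,b\in I_t$. Let $\mathcal P$ consist of the matrices
$$M(a,b)=h_{t(a,b)},\qquad d_{\min}\le h_1\le\dots\le h_j .$$
Its dimension is at most $i$.

Every solution $(g,M)$ of this block model gives a pyramid with the same error. Indeed, the sets $g^{-1}(I_t)$ are intervals when $X$ is sorted by type. Give them the heights $h_t$. Delete the sets with fewer than two elements. Then delete, one at a time, each set contained in another remaining set of no greater height. These deletions do not change the induced dissimilarity, and they leave a pyramid with at most $i$ clusters.

Conversely, take any pyramid with at most $i$ clusters. Raising all heights below $d_{\min}$ to $d_{\min}$ does not increase the error. The endpoints of the clusters cut the order into at most $2i-1$ segments, which we use as types. Listing the clusters by height gives a pattern and a solution of its block model.

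It therefore suffices to apply Theorem 1 to every pattern and keep the best result. For hierarchies, use only the patterns whose intervals are pairwise nested or disjoint. ∎

**Remark.** For $p=1$ and integer data, the heights can be made integers, as required in [15]. Replace every height $h$ by $\lfloor h+t\rfloor$, with one common $t\in[0,1)$. For uniform $t$ the expected error is unchanged. There are at most $i+1$ different outcomes, so we can select the best one and delete redundant clusters as above.

The same argument covers other models of overlapping clustering.

**Theorem 3.** *For fixed $i$, $k$ and $H$, each of the following problems has a deterministic polynomial-time approximation scheme.*

a) *Fit $d$ by a cluster system with at most $i$ clusters that induces a $k$-ultrametric.*

b) *Fit $d$ by an additive clustering [17], that is, by $r(x,y)=w_0-\sum_{t:\,x,y\in C_t}w_t$ for $x\neq y$, with arbitrary sets $C_1,\dots,C_i$ and weights $w_t\ge0$.*

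c) *Given a graph, change as few edges as possible so that adjacency of distinct vertices $x,y$ is given by $H(g(x),g(y))$ for some map $g$. Here $H$ is a symmetric $0$–$1$ matrix.*

*In* a) *and* b) *the error is $\sum_{x\ne y}|d(x,y)-r(x,y)|^p$.*

*Proof.* a) Take any feasible system, and group the objects according to the clusters that contain them. Give one ordinary type to each group with at least $k+2$ objects. Give a separate single type to each object of the other groups. At most $(k+1)2^i$ types are needed.

Let $\mathcal P$ consist of the matrices induced by all height assignments that are at least $d_{\min}$ and preserve every weak inequality between the original heights. This block model has a solution at least as good as the given system.

Every solution of this model induces a $k$-ultrametric. Indeed, the types of any $k+2$ or fewer distinct objects also occur on distinct objects of the original system. The fitted values on these objects arise from the original ones by a nondecreasing map, and such a map preserves (1).

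Only boundedly many block models of this form exist. Apply Theorem 1 to each one that has a labelling, discard the outputs that violate (1), and keep the best. Redundant clusters are deleted as in Theorem 2.

b) Use the subsets of $[i]$ as types, with $M(a,b)=w_0-\sum_{t\in a\cap b}w_t$.

c) Put $d=1$ on edges and $d=2$ on non-edges. Let $\mathcal P$ consist of the one matrix $M(a,b)=2-H(a,b)$. The error is twice the number of edge changes. ∎

## IV. CONCLUDING REMARKS

Taking $H=\begin{pmatrix}1&0\\0&0\end{pmatrix}$ in Theorem 3 gives an approximation scheme, on all graphs, for the graph problem posed at the end of [15]. Other choices of $H$ give schemes for editing into two overlapping cliques [11] and for the bag editing problems of Damaschke and Mogren [7].

Unless P = NP, no deterministic scheme for $\pi^2$ with $p=1$ can be polynomial in $1/\varepsilon$ as well. To see this, encode a graph by the values 1 and 2 as above. For a pyramid with at most two clusters, every threshold graph $\{xy:r_P(x,y)\le t\}$ is a clique together with isolated vertices. Averaging over $t\in[1,2)$ shows that one of these graphs needs at most half as many edge changes as the error of the pyramid. Conversely, each such graph gives a pyramid whose error is twice its number of changes. Taking $\varepsilon=n^{-2}$ would therefore solve the NP-complete problem of [14].

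For hierarchies with $p=1$, a scheme polynomial in $i$ is likewise excluded, by the APX-hardness of correlation clustering [4].

Our results give no polynomial-time guarantee when the number of clusters is unrestricted. In particular, we have not been able to decide whether an arbitrary pyramid can be fitted in polynomial time within a constant factor of the least total absolute error.
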